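# Bundle-Free Implicit Programming for Obstacle Control: Convergence of the Whole Sequence under Gaussian Perturbations of the Forcing Term

Claude

*Autonomous unpublished manuscript*

**Abstract**

A simplified version of the bundle-free method of Hintermüller and Surowiec for tracking-type control of the obstacle problem in dimension $n\le3$ is analyzed, with no hypotheses on the active sets and without assuming that the step sizes stay away from zero. For all data, it has a C-stationary accumulation point. After a suitable Gaussian perturbation of the forcing term, of arbitrarily small amplitude, the problem almost surely has finitely many critical points, and the whole sequence of iterates converges strongly from every initial control. If $n\ge2$ and the control operator has dense range, the limit is strictly complementary and B-stationary. The perturbation can be taken in $L^2$ for Hilbert–Schmidt control operators and for distributed control with $n=1$. For distributed control with $n=2,3$ it is a distribution. The main tool is a dimension-free bound on the expected number of critical points of a quadratic plus a randomly shifted difference of Lipschitz convex functions.

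**Key words.** elliptic MPEC, obstacle problem, implicit programming, convergence of iterates, genericity, Wills functional

**AMS subject classifications.** 49J52, 49K21, 49M05, 52A39, 90C26, 90C33

## 1 Introduction

Global convergence results for mathematical programs with equilibrium constraints (MPECs) in function space usually concern subsequences and weak notions of stationarity. We show that, for a basic model, both limitations are confined to exceptional data.

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded domain, $A$ a second-order elliptic operator, $B\in\mathcal L(L^2(\Omega))$, $y_d\in L^2(\Omega)$ and $\alpha>0$. The model is

$$\begin{aligned}&\min\ \tfrac12\|y-y_d\|_{L^2}^2+\tfrac\alpha2\|u\|_{L^2}^2\\&\text{s.t. }\ Ay-\lambda=Bu+f,\quad y\ge0,\quad\lambda\ge0,\quad\langle\lambda,y\rangle=0.\end{aligned}\tag{1}$$

Hintermüller and Surowiec [13] treat (1) by a descent method based on adjoint equations and an Armijo search. Their main result [13, Theorem 3.19] leaves three points open.

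- It assumes that the step sizes are bounded away from zero and that the active sets are regular. In [13, Theorem 3.23], small steps are handled by solving smoothed control problems and assuming that the iterates are bounded.
- Only subsequences are shown to converge.
- The limits satisfy weakened forms of C-stationarity, which do not exclude descent directions.

Smoothing methods also lead to forms of C-stationarity [12, 22]; see [1] for a recent analysis of their limits. The bundle method of Hertlein and Ulbrich [11] converges globally to approximately stationary points. In finite dimensions, convergence of all iterates is typically derived from a Kurdyka–Łojasiewicz inequality [2], and critical points of generic complementarity-constrained programs are nondegenerate [24]. We know of no corresponding result for (1) that avoids a convexity, second-order or isolation hypothesis.

We keep only the simplest step of [13], an adjoint solve on the inactive set, and we stop the backtracking at a floor such as $c/k$. For all data, this gives a C-stationary accumulation point. We then add to $f$ an admissible Gaussian noise, for instance $\sigma B\dot W$ with $\dot W$ white noise and any $\sigma>0$. With probability one, the whole sequence converges from every starting point. If $n\ge2$ and $\ker B^*=\{0\}$, its limit is B-stationary (Theorem 3.8). When the noise lies in $L^2(\Omega)$, the unmodified algorithm of [13] also converges under its original hypotheses (Corollary 3.10). For $B=\mathrm{Id}$ and $n=2,3$, our noise is rougher than $L^2$, and we extend the state equation accordingly.

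The proof uses the pointwise convexity of the solution map, cf. [16, 5], to write the reduced objective as a difference of convex functions. The closest geometric results are the finite-dimensional estimates for common supporting hyperplanes due to Ewald, Larman and Rogers [7], Pavlica and Zajíček [19], and Fu, Pokorný and Rataj [8]. They rest on cap coverings, whose constants depend on the dimension. We replace the coverings by an integral inequality for the Wills functional. The change of variables through the gradient of a logarithmic Laplace transform is an idea taken from Klartag [14].

Section 2 contains the abstract counting theorem. Section 3 applies it to (1) and analyzes the algorithm. Section 4 shows that exceptional data exist. Facts from convex geometry are collected in Appendix A.

## 2 A General Framework and a Counting Theorem

Let $U$ be a Hilbert space with orthonormal basis $(e_j)_{j\ge1}$, let $E$ be a Banach space, and let $T\in\mathcal L(U,E)$. Let $G,H:E\to\mathbb R$ be convex and $\ell$-Lipschitz. For $\zeta\in E$, consider

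$$\min\ \tfrac\alpha2\|u\|^2+G(\zeta+Tu)-H(\zeta+Tu)\ \text{ over }u\in U.\tag{2}$$

We call $u$ *critical* if $\alpha u+T^*(a-b)=0$ for some $a\in\partial G(\zeta+Tu)$ and $b\in\partial H(\zeta+Tu)$. Its degree of nonsmoothness is the affine dimension

$$d(u):=\dim T^*\big(\partial G(\zeta+Tu)+\partial H(\zeta+Tu)\big)\in\{0,1,\dots,\infty\}.$$

Let $g_j$ be independent standard normal variables, let $\sigma_j>0$, and let $\zeta_0\in E$. We assume that

$$\zeta=\zeta_0+\sum_j\sigma_jg_jTe_j\ \text{ converges a.s. in }E,\qquad\kappa:=\sup_N\mathbb E\Big\|\sum_{j\le N}\sigma_j^{-1}g_jTe_j\Big\|_E<\infty.\tag{3}$$

Up to Theorem 2.4 we work in $\mathbb R^N$. There, $G,H$ denote finite convex functions whose conjugates have their domains in a symmetric compact convex set $K$. We write $\gamma_Q$ for the centered Gaussian density with covariance $Q$, and $\gamma:=\gamma_I$. The Wills functional of a nonempty compact convex set $L$ is

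$$W(L):=\int_{\mathbb R^N}\sup_{c\in L}\gamma(y-c)\,dy.$$

Its properties (W1)–(W5) are listed in Appendix A. Put

$$D_G(z,a):=G(z)+G^*(a)-(z,a)\ge0,\qquad\partial_rG(z):=\{a:D_G(z,a)\le r\}.$$

With $\Phi:=G+H$ and $L_r(z):=\partial_r\Phi(z)\subset2K$, define

$$Z_t(z):=\int_0^\infty e^{-r}\,W(tL_r(z))\,dr,\qquad\Lambda:=\Phi+\log Z_1.$$

Since $Z_t$ is a polynomial in $t$ with nonnegative coefficients, the Cauchy–Schwarz inequality gives

$$Z_{1/2}\,Z_2\ge Z_1^2.\tag{4}$$

**Lemma 2.1.** *The function $\Lambda$ is convex, with subgradients in $2K$. For every $v$ there is a vector $\bar c$ such that*

$$\Lambda(z)-\Lambda(v)\ge\tfrac12\big(\Phi(z)-\Phi(v)\big)+(\bar c,z-v)-\log\frac{Z_1(v)}{Z_{1/2}(v)}\qquad\forall z.\tag{5}$$

*Proof.* Let $\pi$ be the measure on affine subspaces $F$ from (W1). The layer cake formula gives

$$e^{\Lambda(z)}=\int\exp\Big(\sup_{c\in F}\big[(z,c)-\Phi^*(c)\big]\Big)\,d\pi(F).$$

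Convexity follows from Hölder's inequality. Moreover, $\Lambda(z')-\Lambda(z)\le\max_{c\in2K}(c,z'-z)$, which locates the subgradients.

For (5), we may assume $v=0$ and $\Phi(0)=0$, so that $\Phi^*\ge0$. Fix $c'\in\operatorname{dom}\Phi^*$ and write $c=(c'+c'')/2$. Then $\Phi^*(c)\le\frac12\Phi^*(c')+\Phi^*(c'')$, and $c\in F$ means $c''\in2(F-c'/2)$. As $\pi$ is translation invariant,

$$\Lambda(z)\ge\tfrac12\big[(z,c')-\Phi^*(c')\big]+\log\int\exp\Big(\sup_{c''\in2F}\big[\tfrac12(z,c'')-\Phi^*(c'')\big]\Big)\,d\pi(F).$$

The last term is a finite convex function of $z$, does not depend on $c'$, and equals $\log Z_{1/2}(0)$ at $z=0$. Let $\bar c$ be one of its subgradients at $0$, and maximize over $c'$. □

**Lemma 2.2.** *Let $\theta$ be smooth and convex, of at most quadratic growth, with $\theta(0)=0$. For every $s>0$,*

$$\int\gamma_{s^2I}(z)\,e^{-\theta(z)}\det\big(I+3s^2\nabla^2\theta(z)\big)\,dz\ \ge\ \int\sup_c\,e^{-\theta^*(c)}\gamma(y-sc)\,dy.$$

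*Proof.* Replacing $\theta$ by $\theta(s\,\cdot)$, we may take $s=1$. Substitute $y=z+\nabla\theta(z)$, and put

$$c(y):=y-z,\qquad\psi(y):=\min_c\big[\tfrac12|y-c|^2+\theta^*(c)\big]=\tfrac12|z|^2+\theta^*(c(y)).$$

Then $\nabla\psi(y)=z$. Since $\theta(z)=(c,z)-\theta^*(c)$ and $\theta^*\ge0$,

$$\tfrac12|z|^2+\theta(z)\le\psi+(c,\nabla\psi).$$

The Jacobian $c'=\nabla^2\theta\,(I+\nabla^2\theta)^{-1}$ has its eigenvalues in $[0,1]$, where $1+2t\ge e^t$. Hence

$$\frac{\det(I+3\nabla^2\theta)}{\det(I+\nabla^2\theta)}=\det(I+2c')\ge e^{\operatorname{div}c}.$$

Up to the factor $(2\pi)^{-N/2}$, the left side of the assertion is therefore at least

$$\int e^{-\psi}e^{\operatorname{div}c-(c,\nabla\psi)}\,dy\ \ge\ \int e^{-\psi}\,dy+\int\operatorname{div}\big(e^{-\psi}c\big)\,dy.$$

The last integral vanishes, because $c$ is Lipschitz and $\psi$ grows at least quadratically. □

Let $R_d$ be the constants of Lemma A.1. We say that $v$ is *nearly critical of order $d$ for $x\in\mathbb R^N$* if $L_1(v)$ contains a $d$-dimensional ball of radius $R_d$ and there are $a,b$ with

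$$\tfrac12|v-x+a-b|^2+D_G(v,a)+D_H(v,b)\le1.\tag{6}$$

**Proposition 2.3 (A Dimension-Free Count).** *Let $Q$ be positive definite and $|w|\le1$. There is a Borel function $\mathcal N:\mathbb R^N\to[0,\infty]$ with*

$$\int\mathcal N\gamma_Q\,dx\le C_0\exp\big(386\,W_1(Q^{-1/2}K)\big),$$

*where $C_0$ is an absolute constant, such that the following holds. If $v_1,\dots,v_m$ are nearly critical for $x$, of orders $d_1,\dots,d_m$, and $|(w,v_i-v_j)|\ge1$ for $i\ne j$, then $\sum_i2^{d_i}\le\mathcal N(x)$.*

*Proof.* By mollification, choose a smooth convex $\tilde\Lambda$ with $|\tilde\Lambda-\Lambda|\le1$ and $\nabla\tilde\Lambda\in2K$. Put $\rho:=\det(I+192\nabla^2\tilde\Lambda)$. To a nearly critical point $v$ of order $d$, with $a,b$ as in (6), we attach the functions

$$\delta(z):=D_G(z,a)+D_H(z,b),\qquad k(z):=\frac{\gamma_{64I}(x-z-a+b)\,e^{-\delta(z)-(w,z-v)^2}}{Z_1(z)}.$$

*Step 1: $\int k\rho\,dz\ge c_0\,2^d$ with an absolute constant $c_0>0$.* Translate so that $v=0$, and abbreviate $Z_t:=Z_t(0)$ and $L_r:=L_r(0)$. We have $\delta(z)=\delta(0)+\Phi(z)-\Phi(0)-(a+b,z)$. Expanding the Gaussian and using (6), we find a vector $l$ such that

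$$k(z)\ge\frac{e^{-3}}{Z_1}\,\gamma_{64I}(z)\,e^{-\theta(z)},\qquad\theta(z):=\tilde\Lambda(z)-\tilde\Lambda(0)+(w,z)^2+(l,z).$$

The formula for the determinant of a rank-one update gives $\det(I+192\nabla^2\theta)\le385\rho$.

For $c\in L_r$ we have $\Phi(z)-\Phi(0)\ge(c,z)-r$, so (5) implies

$$\theta^*(\bar c+l+c/2)\le r/2+\log(Z_1/Z_{1/2})+2.$$

Lemma 2.2 with $s=8$, the definition of $Z_4$, and (4) now give

$$385\,e^5\int k\rho\,dz\ \ge\ \frac{Z_{1/2}}{Z_1^2}\,\sup_{r>0}e^{-r/2}W(4L_r)\ \ge\ \frac{Z_{1/2}Z_4}{2Z_1^2}\ \ge\ \frac{Z_4}{2Z_2}.$$

Since $L_r$ increases with $r$, we have $Z_2\le3\int_1^\infty e^{-r}W(2L_r)\,dr$. Lemma A.1 applies to $L_r$ for $r\ge1$ and yields $Z_4\ge2^dZ_2/6$.

*Step 2: a common majorant.* Let $\Delta_r(z):=\partial_rG(z)-\partial_rH(z)\subset2K$ and

$$q(z,x):=\frac1{Z_1(z)}\int_0^\infty e^{-r}\sup_{\xi\in\Delta_r(z)}\gamma_{64I}(x-z-\xi)\,dr.$$

The supremum is upper semicontinuous in $(z,x,r)$, so $q$ is Borel. As $a-b\in\Delta_r(z)$ for $r\ge\delta(z)$, we have $k(z)\le e^{-(w,z-v)^2}q(z,x)$. The separation of the $v_i$ gives $\sum_ie^{-(w,z-v_i)^2}\le3$. By Step 1,

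$$\sum_i2^{d_i}\le\mathcal N(x):=\frac3{c_0}\int q(z,x)\rho(z)\,dz.$$

*Step 3: integration in $x$.* With $\Theta:=Q(Q+64I)^{-1}$, completing the square gives

$$\gamma_Q(x)\,\gamma_{64I}(x-y)=\gamma_{Q+64I}(y)\,\gamma_{64\Theta}(x-\Theta y).$$

Therefore

$$\int\gamma_Q(x)\sup_{\xi\in\Delta_r(z)}\gamma_{64I}(x-z-\xi)\,dx\le W\big(\tfrac18\Theta^{1/2}\Delta_r(z)\big)\sup_{\xi\in2K}\gamma_{Q+64I}(z+\xi).$$

Choose $a_0\in\partial G(z)$ and $b_0\in\partial H(z)$. The identity

$$a-b=(a+b_0)-(a_0+b)+(a_0-b_0)$$

shows that $\Delta_r(z)$ lies in a translate of $L_r(z)-L_r(z)$. By (W3) and (W4), the Wills functional above is at most $W(L_r(z))$. Integration in $r$ thus cancels the factor $1/Z_1(z)$.

Finally, substitute $y=z+192\nabla\tilde\Lambda(z)$, so that $dy=\rho\,dz$ and $y-z\in384K$. We obtain

$$\frac{c_0}3\int\mathcal N\gamma_Q\,dx\le\int\sup_{\xi\in386K}\gamma_{Q+64I}(y+\xi)\,dy=W\big(386(Q+64I)^{-1/2}K\big).$$

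Properties (W4) and (W5) complete the proof. □

We now return to problem (2).

**Theorem 2.4 (Finiteness of the Critical Set).** *Assume (3). There is a random variable $\mathcal N$ with $\mathbb E\mathcal N\le C_0\exp(386\,\ell\kappa/\alpha)$ such that, almost surely,*

$$\sum_{u\ \mathrm{critical}}2^{d(u)}\le\mathcal N.$$

*In particular, almost surely, (2) has finitely many critical points, and $d(u)<\infty$ at each of them.*

*Proof.* Dividing by $\alpha$, we may take $\alpha=1$. Let $P_N$ be the orthogonal projection onto $\operatorname{span}\{e_1,\dots,e_N\}$. For integers $l\ge2$, let $w_l:=\sum_jl^{-j}e_j$. If $u\ne0$, then $(w_l,u)\ne0$ for all large $l$, because the first nonzero term of the series dominates.

For $\varepsilon\in\{1,\frac12,\frac13,\dots\}$, apply Proposition 2.3 on $P_NU$ to the functions

$$v\mapsto\varepsilon^{-2}G(\zeta_0+\varepsilon Tv),\qquad v\mapsto\varepsilon^{-2}H(\zeta_0+\varepsilon Tv),$$

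with

$$K:=\varepsilon^{-1}P_NT^*\{\|a\|_{E^*}\le\ell\},\qquad Q:=\varepsilon^{-2}\operatorname{diag}(\sigma_j^2),\qquad w:=P_Nw_l.$$

Then $W_1(Q^{-1/2}K)\le\ell\kappa$. Evaluate the resulting majorant at $x:=\varepsilon^{-1}\sum_{j\le N}\sigma_jg_je_j$ and call the value $\mathcal N_{l,\varepsilon,N}$. By Fatou's lemma,

$$\mathcal N:=\liminf_{l\to\infty}\ \liminf_{\varepsilon\to0}\ \liminf_{N\to\infty}\ \mathcal N_{l,\varepsilon,N}$$

satisfies the asserted bound on the expectation.

Fix a realization for which the series in (3) converges, distinct critical points $u_1,\dots,u_m$, and integers $0\le d_i\le d(u_i)$. Put $v_i:=x+\varepsilon^{-1}P_Nu_i$, and represent $a\in E^*$ by the slope $\varepsilon^{-1}P_NT^*a$. For the subgradients that make $u_i$ critical, the first term in (6) is zero. For any subgradient of $G$ or $H$ at $\zeta+Tu_i$, the gap $D$ of the rescaled function at $v_i$ is at most

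$$2\ell\varepsilon^{-2}\,\|\zeta_0+\varepsilon Tv_i-\zeta-Tu_i\|_E,$$

which tends to zero as $N\to\infty$.

Thus, for large $N$, condition (6) holds and $L_1(v_i)\supset\varepsilon^{-1}P_NS_i$, where $S_i$ is a fixed $d_i$-simplex in the set that defines $d(u_i)$. Take $l$ large, then $\varepsilon$ small, then $N$ large. The $v_i$ are then separated as required and nearly critical of orders $d_i$. Hence $\sum_i2^{d_i}\le\mathcal N$. □

## 3 Application to the Control of the Obstacle Problem

Subsection 3.1 describes the model by duality. Subsection 3.2 determines its critical points for random forcing terms. Subsection 3.3 presents the algorithm and the main theorem.

### 3.1 The Model and Its Convex Structure

As in [13], the bounded domain $\Omega\subset\mathbb R^n$, $n\le3$, is convex polyhedral or of class $C^{1,1}$. The operator $A=-\operatorname{div}((a_{ij})\nabla\,\cdot)+c$ carries homogeneous Dirichlet conditions. The matrix $(a_{ij})$ is symmetric, Lipschitz and uniformly elliptic, and $0\le c\in L^\infty(\Omega)$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and we set

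$$E:=\{\zeta\in C(\bar\Omega):\zeta|_{\partial\Omega}=0\},\qquad T:=A^{-1}B.$$

Then $A^{-1}$ maps $L^2(\Omega)$ onto $H^2(\Omega)\cap H^1_0(\Omega)$, which is dense in $E$.

We use quasi-continuous representatives and the following standard facts [4, 10]. A nonnegative element of $H^{-1}(\Omega)$ is a measure that acts on these representatives by integration. For open $O\subset\Omega$, the space $H_0^1(O)$ consists of the functions in $H_0^1(\Omega)$ that vanish quasi-everywhere (q.e.) outside $O$. We denote by $A_O^{-1}$ the Dirichlet solution operator on $O$, extended by zero.

For $0\le\omega\in L^2(\Omega)$, let

$$\mathcal P(\omega):=\{q\in H^1_0(\Omega):q\ge0,\ Aq\le\omega\}.$$

Every $q\in\mathcal P(\omega)$ satisfies

$$\|q\|_{H^1_0}\le C\|\omega\|,\qquad\|Aq\|_{E^*}\le2\|\omega\|_{L^1},\qquad T^*Aq=B^*q.\tag{7}$$

The first bound follows by testing with $q$, and the identity follows from the symmetry of $A$. For the second bound, test the measure $m:=\omega-Aq\ge0$ with the supersolutions $\varphi_k:=\min(1,kA^{-1}1)\uparrow1$. This gives $\int\varphi_k\,dm=(\omega,\varphi_k)-\langle A\varphi_k,q\rangle\le\|\omega\|_{L^1}$.

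By (7), weak $H^1_0$-convergence of such $q$, with $\omega$ bounded, implies weak\* convergence of $Aq$ in $E^*$. In particular, $A\mathcal P(\omega)$ is convex and weak\* compact.

**Lemma 3.1.** *Let $O\subset\Omega$ be open, $0\le\omega\in L^2(\Omega)$ and $0\le w\in H^1_0(\Omega)$. Let $R(w)$ minimize $\frac12\langle Av,v\rangle-(\omega,v)$ over all $v\in H^1_0(\Omega)$ with $v\le w$ q.e. on $\Omega\setminus O$. Then $R(w)\in\mathcal P(\omega)$, $AR(w)=\omega$ in $O$, and $R(w)$ is the largest feasible $v$ with $Av\le\omega$. Moreover, $R(0)=A_O^{-1}\omega$.*

*Proof.* Write $R:=R(w)$. Nonpositive variations give $AR\le\omega$, and variations supported in $O$ give equality there. If $v$ is feasible and $Av\le\omega$, testing with $\max(v,R)$ gives

$$\langle AR,(v-R)^+\rangle\ge(\omega,(v-R)^+)\ge\langle Av,(v-R)^+\rangle.$$

Hence $v\le R$. The choice $v=0$ shows $R\ge0$, and thus $R(0)\in H^1_0(O)$. □

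For $\zeta\in H^2(\Omega)\cap H^1_0(\Omega)$, let $Y(\zeta)$ solve the obstacle problem with right-hand side $A\zeta$. Its multiplier satisfies $0\le\lambda\le(A\zeta)^-$, so $Y(\zeta)\in H^2(\Omega)$; see [21].

**Proposition 3.2 (Dual Description of the State).** *The map $Y$ extends to a $2$-Lipschitz, nonnegative, pointwise convex map $E\to E$. For $\zeta\in E$, $y=Y(\zeta)$ and $0\le\omega\in L^2(\Omega)$,*

$$(\omega,y)=\max_{q\in\mathcal P(\omega)}\langle Aq,\zeta\rangle.\tag{8}$$

*Let $\mathcal P(\omega,\zeta)$ be the set of maximizers, $\mathcal I:=\{y>0\}$ and $\mathcal A:=\Omega\setminus\mathcal I$. Then:*

1. *$A_{\mathcal I}^{-1}\omega\in\mathcal P(\omega,\zeta)$.*
2. *If $q\in\mathcal P(\omega,\zeta)$, then $Aq=\omega$ in $\mathcal I$. Every $q'\in\mathcal P(\omega)$ with $q'\le q$ and $Aq'=\omega$ in $\mathcal I$ is also a maximizer.*

*Proof.* First let $\zeta\in H^2(\Omega)\cap H^1_0(\Omega)$. For $q\in\mathcal P(\omega)$,

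$$(\omega,y)-\langle Aq,\zeta\rangle=\int y\,d(\omega-Aq)+\langle Aq,y-\zeta\rangle,\tag{9}$$

and the last term equals $(\lambda,q)$. Both terms are nonnegative, and by Lemma 3.1 both vanish for $q=A_{\mathcal I}^{-1}\omega$. This proves (8) for such $\zeta$. As $\omega\ge0$ is arbitrary, (7) and (8) give the Lipschitz bound and pointwise convexity. By density, $Y$ extends to $E$, and (8), (9) persist.

For general $\zeta$, take $\zeta_l\in H^2(\Omega)\cap H^1_0(\Omega)$ with $\zeta_l\to\zeta$ in $E$, and let $\lambda_l$ be the multipliers. Then $\langle Aq,y-\zeta\rangle=\lim_l(\lambda_l,q)$ is nonnegative and monotone in $q$. Together with (9), this proves 2.

For 1., let $O_j:=\{y>1/j\}$ and $q_j:=A_{O_j}^{-1}\omega$. For large $l$ we have $Y(\zeta_l)>0$ on $O_j$, so $(\lambda_l,q_j)=0$. Hence $\langle Aq_j,y-\zeta\rangle=0$. The sets $O_j$ exhaust $\mathcal I$, so $q_j\to A_{\mathcal I}^{-1}\omega$ in $H^1_0(\Omega)$. Both terms in (9) therefore vanish for the limit. □

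For right-hand sides in $H^{-1}(\Omega)$, the role of $A_{\mathcal I}^{-1}$ as a generalized derivative is known from [20].

From now on, a *forcing term* is any $f=A\zeta$, identified with its potential $\zeta\in E$. This includes every $f\in L^2(\Omega)$. The state and the reduced objective of (1) are

$$S(u):=Y(\zeta+Tu),\qquad\mathcal J(u):=\tfrac12\|S(u)-y_d\|^2+\tfrac\alpha2\|u\|^2.$$

Put

$$\omega_1(u):=S(u)+y_d^-+1,\qquad\omega_2:=y_d^++1,\qquad\mathcal P_i(u):=\mathcal P(\omega_i,\zeta+Tu).$$

Then $\omega_1-\omega_2=S(u)-y_d$ and

$$\mathcal J(u)=\tfrac\alpha2\|u\|^2+\tfrac12\|\omega_1(u)\|^2-(\omega_2,S(u))+\text{const}.\tag{10}$$

The functions $\frac12\|\omega_1(\cdot)\|^2$ and $(\omega_2,S(\cdot))$ are convex. By (8), their subdifferentials are $B^*\mathcal P_1(u)$ and $B^*\mathcal P_2(u)$, so

$$\mathcal J'(u;h)=\alpha(u,h)+\max_{q\in\mathcal P_1(u)}(q,Bh)-\max_{q\in\mathcal P_2(u)}(q,Bh).\tag{11}$$

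**Definition 3.3 (Stationarity Conditions).** *Let $y=S(u)$ and $\mathcal I=\{y>0\}$. The control $u$ is called*

- *critical, if $\alpha u=B^*p$ for some $p\in\mathcal P_2(u)-\mathcal P_1(u)$;*
- *C-stationary, if such a $p$ can be chosen with $\langle Ap,p\rangle\le(y_d-y,p)$;*
- *B-stationary, if $\mathcal J'(u;h)\ge0$ for all $h$;*
- *strictly complementary, if $t^{-1}\big(Y(\zeta+Tu+tA^{-1}g)-y\big)\to A_{\mathcal I}^{-1}g$ in $L^2(\Omega)$ as $t\downarrow0$, for all $g\in L^2(\Omega)$.*

By (11) and separation, B-stationary points, and hence local minimizers, are critical.

For $f\in L^2(\Omega)$, our C-stationarity implies the $\mathcal E$-almost C-stationarity of [13, Definition 3.17]. Indeed, by (9), $p=0$ a.e. on $\{\lambda>0\}$. The multiplier $\mu:=Ap+y-y_d$ is a difference of nonnegative measures in $H^{-1}(\Omega)$ carried by $\mathcal A$, and $\langle\mu,p\rangle\le0$. In particular, $\mu$ annihilates all functions that vanish a.e. on an arbitrarily thin neighborhood of $\mathcal A$.

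For $f\in H^{-1}(\Omega)$, let $\mathcal K:=\{v\in H^1_0(\Omega):v\ge0\text{ q.e. on }\mathcal A,\ \langle\lambda,v\rangle=0\}$ be the critical cone. *Strong stationarity* [17] means that $\alpha u=B^*p$ for some $p\in-\mathcal K$ with $\langle Ap+y-y_d,v\rangle\ge0$ for all $v\in\mathcal K$.

### 3.2 Critical Points for Random Forcing Terms

Let $(e_j)$ be an orthonormal basis of $L^2(\Omega)$. We call $\eta=\sum_j\sigma_jg_jBe_j$ an *admissible noise* if (3) holds. For $f_0\in L^2(\Omega)$, the forcing term $f_0+\eta$ is the one whose potential is given by (3) with $\zeta_0=A^{-1}f_0$.

**Proposition 3.4 (Admissible Noises).** *Let $\sigma>0$ be arbitrary.*

1. *For every $B$ and every basis, the choice $\sigma_j=\sigma$ is admissible. If $B$ is Hilbert–Schmidt, the series for $\eta$ converges a.s. in $L^2(\Omega)$.*
2. *Let $B=\mathrm{Id}$, $Ae_j=\beta_je_j$ and $0\le s<2-n/2$. Then $\sigma_j=\sigma\beta_j^{-s/2}$ is admissible. The series converges a.s. in $L^2(\Omega)$ if $n=1$ and $s=1$. It converges a.s. in $H^{-\delta}(\Omega)$ if $n=2$, $0<\delta<\frac12$ and $s>1-\delta$.*

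*Proof.* Suppose that $\tilde T$ maps $L^2(\Omega)$ boundedly into $C^{0,r}(\bar\Omega)\cap E$ for some $r\in(0,1)$, and let $X_N:=\sum_{j\le N}g_j\tilde Te_j$. By Bessel's inequality, $\mathbb E|X_N(x)|^2\le C$ and $\mathbb E|X_N(x)-X_N(x')|^2\le C|x-x'|^{2r}$. Equivalence of Gaussian moments shows that the martingale $(X_N)$ has bounded $p$-th moments in $W^{r/2,p}(\Omega)$. For $p>2n/r$, this reflexive space embeds into $C(\bar\Omega)$. Thus $X_N$ converges a.s. in $E$, and $\sup_N\mathbb E\|X_N\|_E<\infty$.

Apply this to $\tilde T=T$ in case 1., and to $\tilde T=A^{-1\pm s/2}$ in case 2. These operators map into $H^2(\Omega)$ and $H^{2-s}(\Omega)$, respectively, and hence into a Hölder space. The remaining claims follow from $\sum_j\|Be_j\|^2<\infty$ in case 1., and from $\beta_j\asymp j^{2/n}$ in case 2. □

Theorem 2.4 allows kinks of finite dimension at critical points. For $n\ge2$, the obstacle problem has no such kinks.

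**Proposition 3.5 (A Dichotomy).** *Let $n\ge2$, $\zeta\in E$ and $0\le\omega\in L^2(\Omega)$. Either $\mathcal P(\omega,\zeta)=\{A_{\mathcal I}^{-1}\omega\}$, or $\mathcal P(\omega,\zeta)$ has infinite dimension.*

*Proof.* We use Lemma 3.1 with $O=\mathcal I$. Let $q\in\mathcal P(\omega,\zeta)$. As $\omega-Aq$ is a nonnegative measure carried by $\mathcal A$, the function $q$ solves the variational inequality defining $R(q)$. So $q=R(q)$. If $q=0$ q.e. on $\mathcal A$, then $q=R(0)=A_{\mathcal I}^{-1}\omega$.

Otherwise, $F:=\mathcal A\cap\{q\ge\delta\}$ has positive capacity for some $\delta>0$. Let $\psi=A^{-1}g$, where $0\le g\in L^2(\Omega)$ is so small that $\psi\le\delta$, and put $q':=R((q-\psi)^+)$. The maximality in Lemma 3.1, used for $q'$ and for $q$, gives

$$q-\psi\le q'\le q.$$

By Proposition 3.2, $q'$ is a maximizer. The constraint defining $q'$ then shows that $q-q'=\psi$ q.e. on $F$.

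Consequently, the restrictions to $F$ of the span of $\mathcal P(\omega,\zeta)-q$ include those of all $A^{-1}g$ with $g\in L^2(\Omega)$, and hence those of $C_c^\infty(\Omega)$. Points have zero capacity for $n\ge2$. By countable subadditivity, there are infinitely many points of $\Omega$ all of whose neighborhoods meet $F$ in a set of positive capacity. Disjoint bump functions at these points give arbitrarily many linearly independent restrictions. □

**Theorem 3.6 (The Critical Set for Almost Every Forcing Term).** *Let $f=f_0+\eta$, with $f_0\in L^2(\Omega)$ and $\eta$ admissible. The following holds with probability one.*

1. *Problem (1) has finitely many critical points.*
2. *If $n\ge2$ and $\ker B^*=\{0\}$, every critical point $u$ is strictly complementary and satisfies $\mathcal J'(u;\cdot)=0$. If, in addition, the series for $\eta$ converges in $H^{-1}(\Omega)$, then $u$ is strongly stationary.*

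*Proof.* Fix $M\in\mathbb N$ and suppose $\|\zeta\|_E\le M$. Let $u$ be critical, with $p=q_2-q_1$, $q_i\in\mathcal P_i(u)$, and $y=S(u)$. By (7) and (8),

$$\alpha\|u\|^2=(p,Bu)=(y_d-y,y)-\langle Ap,\zeta\rangle\le(y_d-y,y)+2M\|\omega_1+\omega_2\|_{L^1}.$$

Hence $\|\omega_1(u)\|\le M':=C(1+M)$, where $C$ depends only on $\Omega$ and $y_d$.

Let $\phi(t)=t^2/2$ on $[0,M']$, continued by its tangent line, and define

$$G:=\phi\big(\|Y(\cdot)+y_d^-+1\|\big),\qquad H:=(\omega_2,Y(\cdot)).$$

These functions are convex and Lipschitz on $E$. By (8), $A\mathcal P_1(u)\subset\partial G(\zeta+Tu)$ and $A\mathcal P_2(u)\subset\partial H(\zeta+Tu)$. Thus $u$ is critical for (2), and $d(u)\ge\dim B^*\mathcal P_i(u)$ for $i=1,2$. Applying Theorem 2.4 for each $M$ proves 1. It also shows that, almost surely, both sets $B^*\mathcal P_i(u)$ are finite-dimensional at every critical point.

Under the assumptions of 2., Proposition 3.5 then gives $\mathcal P_i(u)=\{A_{\mathcal I}^{-1}\omega_i\}$. So $p=A_{\mathcal I}^{-1}(y_d-y)$, and (11) yields $\mathcal J'(u;\cdot)=0$.

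Next, let $0\le\omega\le1$ and $q\in\mathcal P(\omega,\zeta+Tu)$. Since $\omega_2\ge1$, we have $q+A_{\mathcal I}^{-1}(\omega_2-\omega)\in\mathcal P_2(u)$, and hence $q=A_{\mathcal I}^{-1}\omega$. The difference quotients in Definition 3.3 are uniformly bounded and monotone in $t$, so they have a limit $v$ in $L^2(\Omega)$. By (8), $(\omega,v)=(A_{\mathcal I}^{-1}\omega,g)$ for all such $\omega$. Thus $v=A_{\mathcal I}^{-1}g$, which is strict complementarity.

Finally, suppose the series converges in $H^{-1}(\Omega)$. Passing to the limit along its partial sums shows that our states are the usual variational solutions. By Mignot's theorem [16], $v$ is the projection of $A^{-1}g$ onto $\mathcal K$ in the energy norm. We have just shown that it is also the projection onto $H^1_0(\mathcal I)$. By density, $\mathcal K=H^1_0(\mathcal I)$, and $p$ satisfies the strong stationarity system. □

### 3.3 An Iterative Procedure and Its Convergence

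The direction in Algorithm 1 is the one used in [13, Algorithm 3] under strict complementarity, with their operator $Q$ equal to $\alpha\,\mathrm{Id}$. Here it is used at every iterate. Operator norms refer to $L^2(\Omega)$.

---

**Algorithm 1** Implicit Programming with a Step Size Floor

**Input:** $u_0\in L^2(\Omega)$; $\nu,\beta\in(0,1)$; $0<\bar\tau\le\alpha/(\alpha+\|A^{-1}\|^2\|B\|^2)$; floors $\underline\tau_k\in(0,\bar\tau]$ with $\underline\tau_k\to0$ and $\sum_k\underline\tau_k=\infty$.

For $k=0,1,2,\dots$:

1. Set $y_k=S(u_k)$ and $\mathcal I_k=\{y_k>0\}$.
2. Set $p_k=A_{\mathcal I_k}^{-1}(y_d-y_k)$, $h_k=\alpha^{-1}B^*p_k-u_k$ and $\tau=\bar\tau$.
3. While $\tau>\underline\tau_k$ and $\mathcal J(u_k+\tau h_k)>\mathcal J(u_k)-\nu\alpha\tau\|h_k\|^2$, replace $\tau$ by $\max(\beta\tau,\underline\tau_k)$.
4. Set $\tau_k=\tau$ and $u_{k+1}=u_k+\tau_kh_k$.

---

Each line search is finite. It ends with the Armijo inequality or with $\tau_k=\underline\tau_k$, and in the latter case the objective may increase.

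For the analysis, put

$$\mathcal D(u):=\big\{\alpha u-B^*p\ :\ p\in\mathcal P_2(u)-\mathcal P_1(u),\ \langle Ap,p\rangle\le(y_d-S(u),p)\big\}.$$

This set is convex, and its zeros are the C-stationary points. By Proposition 3.2, $-\alpha h_k\in\mathcal D(u_k)$.

The bounds (7) give the following closedness property. Suppose $v_k\to u$ in $L^2(\Omega)$, $q_k\in\mathcal P(\omega_i(v_k))$, and

$$(\omega_i(v_k),S(v_k))-\langle Aq_k,\zeta+Tv_k\rangle\to0.\tag{12}$$

Then a subsequence of $(q_k)$ converges, weakly in $H^1_0(\Omega)$ and strongly in $L^2(\Omega)$, to an element of $\mathcal P_i(u)$. As $\langle Ap,p\rangle$ is weakly lower semicontinuous, $\mathcal D$ has compact values and is upper semicontinuous.

The next lemma adapts the differential inclusion method of [3, 6] to steps that need not tend to zero.

**Lemma 3.7 (Limit Paths).** *For every forcing term, the iterates lie in a compact convex subset of $L^2(\Omega)$. Suppose $u_{k_j}\to\bar u$ with $k_j\to\infty$. Let $x_j:[0,\infty)\to L^2(\Omega)$ interpolate $u_{k_j},u_{k_j+1},\dots$ linearly with time steps $\tau_k$, and let $\mathcal T_j$ be its set of nodes.*

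*Along a subsequence, $x_j\to x$ locally uniformly, $\mathcal T_j$ converges in the sense of Kuratowski to an unbounded closed set $\mathcal T$, and*

$$\mathcal J(x(t))\le\mathcal J(\bar u)\qquad\forall t\in\mathcal T.\tag{13}$$

*If equality holds for all $t\in\mathcal T$, then $x\equiv\bar u$ and $\bar u$ is C-stationary.*

*Proof.* By Proposition 3.2 and (7), the function $r_k:=y_k-A_{\mathcal I_k}^{-1}Bu_k$ satisfies $\|r_k\|_{L^\infty}\le2\|\zeta\|_E$. The iteration reads

$$u_{k+1}=\Big[\mathrm{Id}-\tau_k\big(\mathrm{Id}+\alpha^{-1}B^*A_{\mathcal I_k}^{-2}B\big)\Big]u_k+\tau_k\alpha^{-1}B^*A_{\mathcal I_k}^{-1}(y_d-r_k).$$

The operator in brackets is self-adjoint, with spectrum in $[0,1-\tau_k]$ by the choice of $\bar\tau$. Hence $\|u_{k+1}\|\le(1-\tau_k)\|u_k\|+C\tau_k$. So $(u_k)$ is bounded, and $(p_k)$ is bounded in $H^1_0(\Omega)$. Each iterate is a convex combination of $u_0$ and the points $\alpha^{-1}B^*p_k$, which proves compactness.

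The paths $x_j$ are equi-Lipschitz, and their nodes are at most $1$ apart. We may therefore assume the stated convergences, together with weak convergence $x_j'\rightharpoonup x'$ in $L^2_{\rm loc}([0,\infty);L^2(\Omega))$. Call the components of $[0,\infty)\setminus\mathcal T$ *gaps*. They have length at most $1$.

Let $t\in\mathcal T\setminus\{0\}$ be neither an endpoint of a gap nor a node of any $x_j$. This excludes only countably many points. The step of $x_j$ that contains $t$ shrinks to $t$, so $\operatorname{dist}(-\alpha x_j'(t),\mathcal D(x(t)))\to0$. By Mazur's lemma,

$$-\alpha x'(t)\in\mathcal D(x(t))\quad\text{for a.e. }t\in\mathcal T.$$

If $\varphi$ is convex and both $x$ and $\varphi\circ x$ are differentiable at $t$, then $(\varphi\circ x)'(t)=(a,x'(t))$ for every $a\in\partial\varphi(x(t))$. This follows from the subgradient inequality on both sides of $t$. Applied to (10), it gives $(\mathcal J\circ x)'=-\alpha\|x'\|^2$ a.e. on $\mathcal T$.

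A gap $(t_1,t_2)$ is the limit of single steps. These eventually exceed their floors, so they satisfy the Armijo inequality. Hence $x$ is affine on the gap, $-\alpha x'\in\mathcal D(x(t_1))$ there, and

$$\mathcal J(x(t_2))-\mathcal J(x(t_1))\le-\nu\alpha\int_{t_1}^{t_2}\|x'\|^2\,dt.$$

As $\mathcal J\circ x$ is Lipschitz, summing these contributions gives

$$\mathcal J(x(t))\le\mathcal J(\bar u)-\nu\alpha\int_0^t\|x'\|^2\qquad\forall t\in\mathcal T.$$

This proves (13), and equality there forces $x\equiv\bar u$. Either there is a gap or $\mathcal T=[0,\infty)$. In both cases the inclusions above yield $0\in\mathcal D(\bar u)$. □

**Theorem 3.8 (Convergence of Algorithm 1).** *Let the standing assumptions of Subsection 3.1 hold.*

1. *For every forcing term, in particular for every $f\in L^2(\Omega)$, the iterates are relatively compact in $L^2(\Omega)$. Every accumulation point $\bar u$ with $\mathcal J(\bar u)=\liminf_k\mathcal J(u_k)$ is C-stationary, and there is at least one.*
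2. *Let $f=f_0+\eta$, with $f_0\in L^2(\Omega)$ and $\eta$ admissible. With probability one, for all inputs of the algorithm, the whole sequence $(u_k)$ converges in $L^2(\Omega)$ to a C-stationary point $u^*$, and $y_k\to S(u^*)$ uniformly.*
3. *If, in the setting of 2., $n\ge2$ and $\ker B^*=\{0\}$, then $u^*$ is strictly complementary and B-stationary. It is also strongly stationary if the series for $\eta$ converges in $H^{-1}(\Omega)$.*

**Remark 3.9.** *The algorithm is deterministic, and the exceptional null set does not depend on $u_0$. The stationarity statements are exact and refer to the problem with forcing term $f_0+\eta$.*

*Proof.* Let $\mathcal J_*:=\liminf_k\mathcal J(u_k)$. By compactness, some accumulation point has this value. Let $\bar u$ be any such point and $x$ a limit path starting at $\bar u$. For $t\in\mathcal T$, the point $x(t)$ is an accumulation point of $(u_k)$, so $\mathcal J(x(t))\ge\mathcal J_*$. By Lemma 3.7, $x$ is constant and $\bar u$ is C-stationary. This proves 1.

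For 2., work on the event of Theorem 3.6, where the set $\mathcal C$ of C-stationary points is finite. We first show that $\mathcal J(u_k)$ converges. Otherwise, choose

$$\mathcal J_*<c<c'<\limsup_k\mathcal J(u_k),\qquad c\notin\mathcal J(\mathcal C).$$

There are indices $k_j<m_j$, with $k_j\to\infty$, such that

$$\mathcal J(u_{k_j})\le c,\qquad\mathcal J(u_k)>c\ \text{ for }k_j<k\le m_j,\qquad\mathcal J(u_{m_j})>c'.$$

Step $k_j$ increases the objective, so $\tau_{k_j}=\underline\tau_{k_j}\to0$ and $\mathcal J(u_{k_j})\to c$. Pass to a subsequence with $u_{k_j}\to\bar u$ and a limit path $x$. Let $s_j\in\mathcal T_j$ be the node that corresponds to the index $m_j$.

A finite accumulation point $s$ of $(s_j)$ would lie in $\mathcal T$ and satisfy $\mathcal J(x(s))\ge c'$, contrary to (13). Thus $s_j\to\infty$, and $\mathcal J(x(t))\ge c$ on $\mathcal T$. Lemma 3.7 gives $\bar u\in\mathcal C$, which contradicts the choice of $c$.

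Hence $\mathcal J(u_k)\to\mathcal J_*$. By the first paragraph, all accumulation points lie in $\mathcal C$ and all limit paths are constant. Since $\tau_k\le1$, the latter implies $\|u_{k+1}-u_k\|\to0$. A relatively compact sequence with vanishing increments and finitely many accumulation points converges. The states converge because $S:L^2(\Omega)\to E$ is Lipschitz. Statement 3. follows from Theorem 3.6. □

**Corollary 3.10 (The Original Algorithm).** *Let $f=f_0+\eta$, where $f_0\in L^2(\Omega)$ and $\eta$ is an admissible noise whose series converges a.s. in $L^2(\Omega)$. With probability one, every sequence generated by [13, Algorithm 3] under the hypotheses of [13, Theorem 3.19] converges in $L^2(\Omega)$ to a critical point. If $n\ge2$ and $\ker B^*=\{0\}$, the limit is strongly stationary.*

*Proof.* Under those hypotheses, the proof of [13, Theorem 3.19] shows that $(u_k)$ is bounded and that the search directions tend to zero. Thus $u_{k+1}-u_k\to0$ and $\alpha u_k-B^*p_k\to0$.

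Write $p_k=q_{2,k}-q_{1,k}$, where $q_{i,k}$ solves the adjoint equation of that iteration with right-hand side $\omega_i$. In the smooth case, $q_{i,k}=A_{\mathcal I_k}^{-1}\omega_i\in\mathcal P_i(u_k)$. In the nonsmooth case,

$$(A+\gamma_k\chi_k)q_{i,k}=\omega_i,$$

where $\chi_k$ is the indicator function of $\{\lambda_k>0\}$, and $\gamma_k\to\infty$ if this case occurs infinitely often. Then $q_{i,k}\in\mathcal P(\omega_i)$ and $\|\chi_kq_{i,k}\|\le C\gamma_k^{-1/2}$. By (9), the expression in (12) equals $(\lambda_k,q_{i,k})$. This tends to zero, as $(\lambda_k)$ is bounded in $L^2(\Omega)$.

By (7), $(u_k)$ is relatively compact, and by (12) its accumulation points are critical. Theorem 3.6 and the vanishing increments give the assertions. □

## 4 Examples

Neither B-stationarity of the limit nor finiteness of the critical set holds for all data.

**Example 4.1.** Let $B=\mathrm{Id}$, $f=0$, $y_d=1$ and $u_0=-1$. Then $y_k=p_k=0$ and $u_{k+1}=(1-\tau_k)u_k$. The Armijo inequality holds for $\tau\le2(1-\nu)$, so the steps stay away from zero and $u_k\to0$. The limit is C-stationary. It is not B-stationary, since $\mathcal J'(0;1)=-(1,A^{-1}1)<0$.

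**Example 4.2.** Let $\Omega=(0,4)$, $A=-d^2/dx^2$, $f=-\chi_{(1,4)}$, and $Bu=(u,\varphi)\varphi$ with $\varphi=\chi_{(0,1)}$. For $t\in[2,3]$, the control $u_t=(t^2-1)\varphi$ has the state

$$y_t(x)=\begin{cases}\frac12(t-1)^2+(t-1)(1-x)-\frac12(t^2-1)(1-x)^2,&x\le1,\\[2pt]\frac12\big((t-x)^+\big)^2,&x\ge1.\end{cases}$$

If $y_d$ is supported in $[1,3]$, then

$$\mathcal J(u_t)=g(t)-\tfrac12\int_1^ty_d(x)(t-x)^2\,dx+\tfrac12\|y_d\|^2,$$

with a polynomial $g$ that does not depend on $y_d$. Put $y_d=g'''$ on $(2,3)$. On $(1,2)$, choose $y_d$ affine with $\int_1^2y_d\,dx=g''(2)$ and $\int_1^2y_d(x)(2-x)\,dx=g'(2)$. Then $t\mapsto\mathcal J(u_t)$ is constant. Components of $u$ orthogonal to $\varphi$ only increase $\mathcal J$, so every $u_t$ with $2<t<3$ is a local minimizer.

### 4.1 Conclusions and Outlook

For almost every admissible perturbation of the forcing term, state solves, one adjoint solve per iteration and a truncated line search suffice for convergence of the whole sequence. If $n\ge2$ and $B$ has dense range, C-stationarity as defined above then implies B-stationarity.

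The results assume exact solves, give no rate, and do not assert that the limit is a local minimizer. For $B=\mathrm{Id}$ and $n=2,3$, we do not know whether the whole sequence converges for generic $f$ in $L^2(\Omega)$ itself. The noises of Proposition 3.4 lie outside that space in these two cases.

## A Appendix

Let $L\subset\mathbb R^N$ be nonempty, compact and convex, with intrinsic volumes $V_j(L)$. By Hadwiger's formula [9],

$$W(L)=\sum_{j=0}^NW_j(L),\qquad W_j:=(2\pi)^{-j/2}V_j,\qquad W_0=1.$$

Each $W_j$ is nonnegative, monotone, translation invariant and homogeneous of degree $j$. We use the following published results.

- **(W1)** There is a translation invariant measure $\pi$ on the affine subspaces of $\mathbb R^N$, of all dimensions, such that $W(L)=\pi\{F:F\cap L\ne\emptyset\}$. This is Crofton's formula [23], summed over $j$.
- **(W2)** $W_j(L)=\mathbb E\operatorname{vol}_j(\Gamma_jL)/(j!\,\kappa_j)$, where $\Gamma_j$ is a $j\times N$ standard Gaussian matrix and $\kappa_j$ is the volume of the unit ball of $\mathbb R^j$ [25]. In particular, $W_1(L)=\mathbb E\max_{c\in L}(g,c)$ for a standard Gaussian vector $g$.
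- **(W3)** $W_j(L-L)\le4^jW_j(L)$. This follows from (W2) and the Rogers–Shephard inequality $\operatorname{vol}_j(C-C)\le\binom{2j}{j}\operatorname{vol}_j(C)$ for compact convex $C\subset\mathbb R^j$ [23].
- **(W4)** $W_j(\Theta L)\le W_j(L)$ for every linear map $\Theta$ with $\|\Theta\|\le1$ [18].
- **(W5)** $W(L)\le\exp W_1(L)$ [15].

**Lemma A.1.** *For every integer $d\ge0$ there is an $R_d>0$, independent of $N$, with the following property. If $L$ contains a $d$-dimensional ball of radius $R_d$, then $W(4L)\ge2^{d-1}W(2L)$.*

*Proof.* Suppose that $L$ contains a $d$-dimensional ball of radius $R$, and let $1\le j\le d$. Condition on the first $j-1$ rows $\Gamma_{j-1}$ of $\Gamma_j$. Choose a unit vector $v\in\ker\Gamma_{j-1}$ parallel to the ball. If $g$ is the last row, then $\Gamma_jL$ contains a segment of length $2R|(g,v)|$ parallel to the last axis.

The length of such chords is a nonnegative concave function on the projection $\Gamma_{j-1}L$. Therefore

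$$\operatorname{vol}_j(\Gamma_jL)\ge\frac{2R\,|(g,v)|}{j}\operatorname{vol}_{j-1}(\Gamma_{j-1}L).$$

By (W2), $W_j(L)\ge c_jR\,W_{j-1}(L)$, with $c_j>0$ depending only on $j$. Choose $R_d$ so that $c_jR_d\ge1$ for $1\le j\le d$. Then $W_0(L)\le\dots\le W_d(L)$, so $\sum_{j<d}2^jW_j(L)\le2^dW_d(L)$. It follows that

$$W(4L)\ge2^d\sum_{j\ge d}2^jW_j(L)\ge2^{d-1}W(2L).\qquad\square$$
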